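# The robustness of logistic discrimination compared to normal discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logistic discrimination makes no assumption on the distribution of the explanatory variables, and Efron (1975) computed what this costs on clean normal data. This paper computes what it costs when a fraction $\varepsilon$ of the training sample is replaced by outliers. The minimax excess error rates of the logistic model and of the normal discrimination model are compared locally at two normal populations, in any fixed dimension, for small known $\varepsilon$ and large samples. Both are asymptotically constant multiples of $\varepsilon^2$, and their ratio is given by an explicit formula that does not involve the dimension. The formula holds for the error rate itself when the prior probabilities are equal, and for the error rate at the best cut-off when they are arbitrary. With equal priors, the logistic excess error is 3.3, 11 and 62 times the normal one at Mahalanobis distances $\Delta=2,3,4$, and this factor grows like $\exp(\Delta^2/4)$. In dimension at least two, the ratio under gross errors is determined within a factor of two, and every Fisher consistent logistic estimator pays an exponentially large factor at the normal model itself.

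*Keywords:* Contamination, Discrimination, Error rate, Logistic regression, Minimax, Relative efficiency.

*MSC:* 62H30, 62F35, 62C20, 62J12.

## 1 Introduction

A linear rule for separating two populations is usually estimated in one of two ways. Normal discriminant analysis fits two normal distributions with a common covariance matrix. Logistic discrimination fits only the conditional probability of the label. The second method assumes less, and it is often recommended as the safer one (Press and Wilson 1978). On clean normal data the price is moderate. Efron (1975) showed that for two equally likely populations at Mahalanobis distance 2, its efficiency in terms of error rate is 90%.

Training samples also contain outliers, and both methods have robust versions (Bianco and Yohai 1996; see Hubert et al. 2024 for a review of the normal case). Croux, Haesbroeck and Joossens (2008) showed that the influence function of the error rate of logistic discrimination vanishes at the normal model. A fraction $\varepsilon$ of outliers at a given point therefore raises the error rate by a multiple of $\varepsilon^2$, which they computed for any estimator having an influence function. This raises two questions. How small can the multiple be made against the worst outliers? And can a robust logistic rule be as good as a robust normal rule?

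In this paper the smallest multiple is characterised for both models, locally at normal populations and as $\varepsilon\to0$, when outliers replace a fraction $\varepsilon$ of the sample. All procedures are allowed, whether or not they have an influence function. For equal priors and Mahalanobis distance $\Delta$, the result is that in every dimension

$$
\frac{\text{minimax excess error, normal model}}{\text{minimax excess error, logistic model}}
\longrightarrow
\left(\frac{\Phi(-\Delta/2)}{\Phi(c)-1/2}\right)^2,
\qquad\text{where }\ \Delta\{\Phi(c)-\tfrac12\}=2\phi(c).
\tag{1}
$$

At $\Delta=2$ this is 30%, against Efron's 90%. For unequal priors a similar formula holds for the error rate at the best cut-off. The loss cannot be repaired by a better robust estimator, since it is a property of the logistic model.

Efron's comparison has been carried out for robust linear discriminant rules on clean data (Croux, Filzmoser and Joossens 2008), and for the two maximum likelihood rules under random label noise (Bi and Jeske 2010). These results concern particular estimators. Lower bounds valid for all estimators go back to Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). They compare two distributions, and they give minimax rates in many problems (Chen et al. 2018; Adrover and Ruiz 2025 survey maximum bias results). For generalised linear models, Bergesio and Yohai (2011) obtained dimension-free bias bounds for projection estimators.

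Bounds that are tight only up to a constant cannot give (1). In fact, comparing two distributions does not give the right constant here once there are three or more variables. We show instead that the two minimax problems reduce to one geometric problem, on two different scales. The value of that problem cancels in the ratio.

Section 2 describes the models and the error rate. The minimax constants are stated in Section 3, followed by their consequences for gross errors and for Fisher consistent estimators. Section 4 gives numerical values and Section 5 concludes. All proofs are in the Appendix.

## 2 Models and Error Rate

### 2.1 The logistic and the normal model

Let $H$ be a distribution of $(X,Y)\in\mathbb R^p\times\{0,1\}$ with density $f_H(x,y)$. It belongs to the *logistic model* $\mathcal L$ if

$$f_H(x,1)=e^{u_H(x)}f_H(x,0),\qquad u_H(x)=\alpha+\beta^tx .$$

The distribution of $X$ is left free. The *normal model* $\mathcal N\subset\mathcal L$ consists of the distributions with $P(Y=y)=\pi_y$ and $X\mid Y=y\sim N_p(\mu_y,\Sigma)$, all parameters being unknown. There

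$$\beta=\Sigma^{-1}(\mu_1-\mu_0),\qquad \alpha=\log(\pi_1/\pi_0)-\beta^t(\mu_0+\mu_1)/2. \tag{2}$$

The two models are compared near a fixed $H_m\in\mathcal N$. After an affine transformation, $H_m$ has $\Sigma=I_p$ and $\mu_1=-\mu_0=(\Delta/2)e_1$, with $\Delta>0$. Its density is $f_m$ and its log odds are $u_m(x)=\theta+\Delta x_1$, where $\theta=\log(\pi_1/\pi_0)$. Write

$$X=(X_1,V),\qquad S=2Y-1,\qquad T=X_1-S\Delta/2 .$$

Under $H_m$ the variables $S$, $T\sim N(0,1)$ and $V\sim N_{p-1}(0,I)$ are independent. Expectations without a subscript are taken under $H_m$. For $\mathcal M=\mathcal L$ or $\mathcal N$, put

$$\mathcal M_\delta=\{H\in\mathcal M:\ |f_H(x,y)-f_m(x,y)|\le\delta e^{-|x|}\ \text{for all }x,y\}.$$

### 2.2 Error rate

The loss $L(C,H)$ of a classifier $C$ is its error rate under $H$ minus the Bayes error rate of $H$. At $H_m$ the Bayes error rate is

$$\mathrm{ER}_{\rm opt}=\pi_1\Phi(-\theta/\Delta-\Delta/2)+\pi_0\Phi(\theta/\Delta-\Delta/2).$$

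Two problems are treated together. To each we attach a random vector $Z$ of dimension $d$.

* **Problem I.** Here $\theta=0$ and $p\ge1$. The decision is any classifier, linear or not, and the loss is $L$. Put $Z=(1,V)$ and $d=p$.
* **Problem II.** Here $\theta$ is arbitrary and $p\ge2$. The decision is a direction $b\in\mathbb R^p$. The loss is the excess error rate at the best cut-off, $\inf_aL(I(a+b^tx>0),H)$. Put $Z=V$ and $d=p-1$.

In Problem I only the centre $H_m$ is required to have equal priors.

### 2.3 Contaminated training samples

A sample of size $n$ is drawn from $H$. An adversary, who knows $H$ and sees the sample, replaces at most $\varepsilon n$ observations by arbitrary points with arbitrary labels. The data to be classified still come from $H$. The minimax excess error is

$$R(\mathcal M_\delta)=\inf_{\text{procedures}}\ \sup_{H\in\mathcal M_\delta}\ \sup_{\text{adversaries}}\ E(\text{loss}).$$

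Procedures may use $\varepsilon$ and the class $\mathcal M_\delta$. Throughout, $p$, $\Delta$ and $\theta$ are fixed, and

$$\varepsilon\to0,\qquad n\varepsilon^2/\log(1/\varepsilon)\to\infty, \tag{3}$$

so that outliers dominate the sampling error. After this limit we let $\delta\to0$. Thus $R\simeq C\varepsilon^2$ means that $\lim_{\delta\to0}\limsup|\varepsilon^{-2}R-C|=0$.

## 3 Minimax Error Rate

### 3.1 Three constants

The first constant is the curvature of the error rate, which also appears in Efron (1975) and in Croux, Haesbroeck and Joossens (2008):

$$\Gamma=\frac{\pi_1}{2\Delta}\,\phi\Big(\frac\theta\Delta+\frac\Delta2\Big).$$

The second is geometric. For a finite set $K=\{k_1,\dots,k_r\}\subset\mathbb R^d$ with $r\ge2$, let $\mathrm{rad}(K)$ be the radius of the smallest ball containing it. Define

$$\mathrm{dev}(K)=\max_w\ E\min_{m\in\mathbb R}\sum_iw_i|k_i^tZ-m|,\qquad \rho=\sup_K\frac{\mathrm{rad}(K)}{\mathrm{dev}(K)},$$

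where $w$ ranges over probability vectors. The number $\rho$ does not depend on $\Delta$, on $\theta$ or on the model. It equals 1 for $p=1$, and Lemma 1 shows that

$$\frac\pi2\le\rho^2\le\frac{\pi d}{d+1}\quad(p\ge2),\qquad \rho^2\ge\frac{2\pi}3\quad(p\ge3). \tag{4}$$

Sets of two points give only $\pi/2$. The exact value of $\rho$ is not determined here in general.

The third constant depends on the model. For the logistic model it is

$$\kappa_{\mathcal L}=\mathrm{ER}_{\rm opt}.$$

For the normal model, given $0<\kappa\le\min(\pi_0,\pi_1)$, put

$$c_y=\Phi^{-1}\Big(\frac12+\frac{\kappa}{2\pi_y}\Big)\in(0,\infty],\qquad g(\kappa)=2\pi_0\phi(c_0)+2\pi_1\phi(c_1).$$

The function $g$ is continuous and decreasing. Let $\kappa_{\mathcal N}$ be the largest $\kappa\le\min(\pi_0,\pi_1)$ with $\Delta\kappa\le g(\kappa)$. For equal priors, $\kappa_{\mathcal N}=\Phi(c)-1/2$ with $c$ as in (1).

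### 3.2 The robustness efficiency

**Theorem 1** *In Problems I and II, under (3), and for $\mathcal M=\mathcal L$ and $\mathcal M=\mathcal N$,*

$$R(\mathcal M_\delta)\simeq\frac{4\Gamma\rho^2}{\kappa_{\mathcal M}^2}\,\varepsilon^2 .$$

*Hence $R(\mathcal N_\delta)/R(\mathcal L_\delta)$ tends to*

$$\mathrm{Eff}(\Delta,\theta)=\big(\mathrm{ER}_{\rm opt}/\kappa_{\mathcal N}\big)^2,$$

*which does not depend on $p$. One has $\mathrm{Eff}<1$ for all $\Delta>0$, and $\mathrm{Eff}\sim4\pi_0\pi_1e^{-\Delta^2/4}$ as $\Delta\to\infty$.*

We call $\mathrm{Eff}$ the *robustness efficiency* of logistic discrimination. The constant $\kappa_{\mathcal M}$ measures how much mass must be moved to displace the Bayes boundary while staying inside $\mathcal M$. Inside $\mathcal L$ it suffices to reweight the misclassified observations, whose total mass is $\mathrm{ER}_{\rm opt}$. Inside $\mathcal N$ the bulk of a population has to move.

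The upper bound is attained by the following procedure. Let $\mathcal A$ be the class of subsets of $\mathbb R^p\times\{0,1\}$ whose two sections are Boolean combinations of at most $5^{p^2}$ sets $\{q>0\}$, with $q$ a polynomial of degree at most two. This is a Vapnik–Chervonenkis class. Put $D(P,P')=\sup_{A\in\mathcal A}|P(A)-P'(A)|$. Let $H_n$ be the empirical distribution of the contaminated sample, and let $r_n=C_p\sqrt{\log(1/\varepsilon)/n}$ with $C_p$ sufficiently large.

1. Keep the set $\mathcal K$ of all $H\in\mathcal M_\delta$ with $D(H,H_n)\le\varepsilon+r_n$.
2. Choose a linear rule (in Problem II, a direction) that minimises the largest loss over $\mathcal K$, to within $\varepsilon^3$.

For the normal model, $\mathcal N_\delta$ may be replaced by all of $\mathcal N$, so that no knowledge of $H_m$ is needed. The first step follows the minimum distance ideas of Yatracos (1985) and Donoho and Liu (1988). The second amounts to taking the centre of a smallest enclosing ball, a device used for robust mean estimation by Gupta et al. (2024).

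With unequal priors and an estimated cut-off we have no exact formula, but the exponential gap remains.

**Proposition 1** *Let $p\ge2$, $\Delta\ge1$ and $\theta$ be arbitrary. Let the decision be any classifier, with loss $L$. Under (3),*

$$\limsup_{\delta\to0}\ \limsup\ R(\mathcal N_\delta)/R(\mathcal L_\delta)\le Ce^{-\Delta^2/4},$$

*where $C$ depends only on $\theta$ and $p$.*

### 3.3 Gross errors

Influence functions refer to samples drawn from $(1-\varepsilon)H+\varepsilon P$, with $P$ arbitrary. Denote the minimax excess error for such samples by $R^{\rm ge}$.

**Proposition 2** *In Problems I and II with $p\ge2$, under (3) followed by $\delta\to0$, every limit point of $\varepsilon^{-2}R^{\rm ge}(\mathcal M_\delta)$ lies between $\pi\Gamma/(2\kappa_{\mathcal M}^2)$ and $\rho^2\Gamma/\kappa_{\mathcal M}^2$.*

By (4), the ratio $R^{\rm ge}(\mathcal N_\delta)/R^{\rm ge}(\mathcal L_\delta)$ is therefore asymptotically within a factor of two of $\mathrm{Eff}$. In Problem II with $p=2$ it tends to $\mathrm{Eff}$.

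### 3.4 Fisher consistent estimators

The supremum in $R(\mathcal L_\delta)$ includes distributions that are not normal. One might hope for an estimator that is valid on all of $\mathcal L$ and yet matches the normal procedure when the clean data happen to be normal. For well separated populations there is none.

A functional $(A,B)$ is *Fisher consistent on $\mathcal L$* if it returns $(\alpha,\beta)$ at each member of $\mathcal L$. Only members with positive densities and Gaussian tails are used below. The maximum likelihood and Bianco–Yohai estimators and their weighted versions are covered.

**Theorem 2** *Let $p\ge2$, let $\theta$ be arbitrary, and let $(A,B)$ be Fisher consistent on $\mathcal L$. Let $\mathrm{ER}(Q)$ be the error rate under $H_m$ of the rule $A(Q)+B(Q)^tx>0$.*

1. *With $Q$ ranging over the total variation ball of radius $\varepsilon$ around $H_m$,*
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\sup_Q\{\mathrm{ER}(Q)-\mathrm{ER}_{\rm opt}\}\ge 2\pi\Gamma/\mathrm{ER}_{\rm opt}^2 .$$
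2. *With $Q=(1-\varepsilon)H_m+\varepsilon P$ and $\Delta\ge2$, the same lower limit is at least $\pi\Gamma\Delta^2e^{\Delta^2/4}/(2e)$.*
3. *Let $0<\varepsilon<1/2$ and $z=\sqrt{2\log\{(1-\varepsilon)/\varepsilon\}}$. For every $\Delta\ge2z$ there is a $P$ with $\mathrm{ER}((1-\varepsilon)H_m+\varepsilon P)=\Phi(-z)$.*

*Parts 1 and 2 also hold for the loss of Problem II.*

The bound in part 1 is more than half of the logistic constant in Theorem 1. In Problems I and II, the bound in part 2 exceeds the normal upper bound of Proposition 2 by a factor of at least $(1+o(1))e^{\Delta^2/4}/(\pi e)$ as $\Delta\to\infty$.

Part 3 involves no limit. With 5% of gross errors, every Fisher consistent logistic rule can be forced to misclassify 0.76% of the clean observations at any $\Delta\ge4.86$, however large. The contamination rotates the slope and also shrinks it. Shrinkage is the way in which maximum likelihood breaks down (Croux et al. 2002), and here it is used against all Fisher consistent estimators at once.

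## 4 Numerical comparison

Table 1 evaluates (1) next to the efficiencies of Efron (1975). Each efficiency is a ratio of excess error rates, due to sampling in one column and to outliers in the other. At $\Delta=1$ the logistic model costs almost nothing on clean data, but it raises the minimax excess error under contamination by more than half.

**Table 1:** Efficiency of logistic relative to normal discrimination, for equal priors and any dimension.

| $\Delta$ | $\mathrm{ER}_{\rm opt}$ | $\kappa_{\mathcal N}$ | Efron's efficiency | $\mathrm{Eff}$ | $1/\mathrm{Eff}$ |
|---|---|---|---|---|---|
| 1 | 0.309 | 0.386 | 0.995 | 0.639 | 1.6 |
| 2 | 0.159 | 0.289 | 0.899 | 0.301 | 3.3 |
| 3 | 0.067 | 0.223 | 0.641 | 0.090 | 11 |
| 4 | 0.023 | 0.179 | 0.343 | 0.016 | 62 |

In the simulations of Croux, Haesbroeck and Joossens (2008), a robust logistic rule and a robust normal rule performed similarly on normal data. There is no conflict: that study used two given estimators and given outliers, while Table 1 compares optimal procedures against their worst outliers.

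## 5 Conclusion

Protection against a wrong model and protection against outliers are competing aims in discriminant analysis. Near normal populations and for a small fraction of replaced observations, Theorem 1 gives the exact amount of the second that is given up by leaving the distribution of the explanatory variables free. The resistance of the logistic model is governed by the Bayes error rate, so its relative disadvantage grows exponentially as the populations separate.

The limits are taken with $p$ and $\Delta$ fixed, and no uniformity in them is claimed. The optimal procedure uses $\varepsilon$ and is not a practical algorithm. We have not found the exact ratio for unequal priors with an estimated cut-off, or for gross errors in general dimension.

## Appendix

Four Lemmas precede the proofs of the main results. We use the following standard facts about $\mathbb R^d$ (Danzer et al. 1963).

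* A family of closed balls has a common point if every $d+1$ of them do (Helly).
* $\mathrm{rad}(K)^2\le \mathrm{diam}(K)^2\,d/(2d+2)$ (Jung).
* A finite $K$ carries weights $w$ with $\mathrm{Var}_w(k)=\mathrm{rad}(K)^2$, where $\mathrm{Var}_w(k)=\min_a\sum_iw_i|k_i-a|^2$.

**Lemma 1** *Let $K=\{k_1,\dots,k_r\}$ and $U_i=k_i^tZ$.*

1. *For positive weights $w$ there are functions $G_i(V)\in[-1,1]$, depending only on the signs of the differences $U_j-U_l$ and odd in Problem II, such that at every point*
$$\sum_iw_iG_i=0,\qquad \sum_iw_iG_iU_i=\min_m\sum_iw_i|U_i-m| .$$
2. *If $\mathrm{dev}(K)<1$, there is an integrable $m(V)$, odd in Problem II, with $E|U_i-m(V)|\le1$ for all $i$.*
3. *The bounds (4) hold, and $\rho=1$ for $p=1$.*

*Proof.* (1) Let $w_i^-$, $w_i^0$, $w_i^+$ be the total weights of the $j$ with $U_j<U_i$, $U_j=U_i$, $U_j>U_i$. Let $G_i$ be $(w_i^--w_i^+)/w_i^0$ truncated to $[-1,1]$. Then $G_i=1$ if $w_i^-\ge1/2$, and $G_i=-1$ if $w_i^+\ge1/2$.

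At most one value $m$ of the $U_i$ satisfies neither condition. If there is one, $G_i=\mathrm{sign}(U_i-m)$ for $U_i\ne m$, and the value of $G_i$ at $m$ makes the weighted sum zero. If there is none, the points with $G_i=1$ and those with $G_i=-1$ both have weight $1/2$, and some $m$ separates them. In both cases $G_i(U_i-m)=|U_i-m|$. Since $\sum w_iG_iU_i\le\sum w_i|U_i-m'|$ for every $m'$, the claim follows.

(2) Consider the vectors in $\mathbb R^r$ that dominate $(E|U_i-m(V)|)_i$ for some integrable $m$. They form a convex set. If it did not contain $(1,\dots,1)$, separation would give weights with $\sum w_iE|U_i-m(V)|\ge1$ for every $m$. Taking the weighted median contradicts $\mathrm{dev}(K)<1$. In Problem II, replace $m(V)$ by $\{m(V)-m(-V)\}/2$.

(3) For $p=1$ both $\mathrm{dev}$ and $\mathrm{rad}$ equal half the diameter. Let $p\ge2$, and let $N,N'$ be independent standard normals. For $b>0$, the function $s\mapsto E|\sqrt s+bN|$ has the decreasing derivative $\{2\Phi(\sqrt s/b)-1\}/(2\sqrt s)$, so it is concave. Jensen's inequality gives $E|a+bN|\ge E|aN'+bN|$. Hence $E|k^tZ|\ge\sqrt{2/\pi}\,|k|$.

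Equal weights on two points now give $\mathrm{dev}(K)\ge\sqrt{2/\pi}\,\mathrm{diam}(K)/2$, and Jung's inequality gives the upper bound. The pair $U=\pm V_1$ gives $\rho^2\ge\pi/2$.

For $p\ge3$, take an equilateral triangle of radius 1, centred at 0, in two coordinates of $V$. Let $m$ be the median of $U_1,U_2,U_3$. Then $\sum_i|U_i-m|=\frac12\sum_{i<j}|U_i-U_j|$, so by symmetry each $E|U_i-m|$ equals $(\sqrt3/2)\sqrt{2/\pi}$. This bounds $\mathrm{dev}(K)$ from above and gives $\rho^2\ge2\pi/3$. $\square$

For $\gamma=(\alpha,\beta_1,\beta_\perp)$ with $\beta_1>0$, define the boundary parameter

$$\bar k=(\Delta\alpha/\beta_1-\theta,\ \Delta\beta_\perp/\beta_1)\in\mathbb R^p .$$

With $x=(x_1,v)$ and $\bar z=(1,v)$, one has $\alpha+\beta^tx=(\beta_1/\Delta)\{u_m(x)+\bar k^t\bar z\}$. At $H_m$, the derivative of $\bar k$ in the direction $\dot\gamma$ is

$$(\dot\alpha-\theta\dot\beta_1/\Delta,\ \dot\beta_\perp). \tag{5}$$

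Let $k=\bar k$ in Problem I, and let $k$ be the last $p-1$ coordinates of $\bar k$ in Problem II. A vector $k'\in\mathbb R^d$ also denotes a decision: the linear rule with that boundary parameter in Problem I, and the direction $(\Delta,k')$ in Problem II.

The first part of the next Lemma is a uniform version of the expansions of Efron (1975) and of Croux, Haesbroeck and Joossens (2008).

**Lemma 2**

1. *For any $\theta$, the linear rule with boundary parameter $\bar k'$ has $L=(\Gamma+o(1))|\bar k'-\bar k(H)|^2$, uniformly over $H\in\mathcal L_\delta$ as $\delta\to0$ and $\bar k'\to0$. Likewise, in both Problems the decision $k'$ has loss $(\Gamma+o(1))|k'-k(H)|^2$.*
2. *As $t\to0$, let $H_{i,t}\in\mathcal L_{o(1)}$ satisfy $\bar k(H_{i,t})=t\bar k_i+o(t)$ for $i=1,\dots,r$. For any $\theta$, every classifier has $w$-average loss $L$ at least $t^2\{\Gamma\,\mathrm{Var}_w(\bar k)-o(1)\}$. In Problem II, every direction has $w$-average loss at least $t^2\{\Gamma\,\mathrm{Var}_w(k)-o(1)\}$.*

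*Proof.* As $\delta\to0$, the log odds of members of $\mathcal L_\delta$ converge uniformly on the unit ball, so their coefficients converge to those of $H_m$. Write $f_H(x)$ for the marginal density of $X$. Then $L$ is the integral of

$$|f_H(x,1)-f_H(x,0)|=f_H(x)\,|\tanh(u_H(x)/2)|$$

over the set where the classifier differs from the Bayes rule. On the boundary $x_1=-\theta/\Delta$ one has $f_m(x)=4\Delta\Gamma\phi_{p-1}(v)$, where $\phi_{p-1}$ is the density of $V$.

(1) Put $h=\bar k'-\bar k(H)$. Parametrise the region between the two boundaries by $x_1=-\{\theta+\bar k(H)^t\bar z+sh^t\bar z\}/\Delta$, with $0<s<1$. Then

$$L=\int\!\!\int_0^1f_H(x)\,\Big|\tanh\frac{\beta_1s\,h^t\bar z}{2\Delta}\Big|\,\frac{|h^t\bar z|}\Delta\,ds\,dv .$$

The integrand is $s(h^t\bar z)^2$ times a factor that is $O(e^{-|v|})$ and tends to $2\Gamma\phi_{p-1}(v)$. Dominated convergence gives the first claim.

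In Problem II, matching the first coordinate of $\bar k(H)$ gives the upper bound. For the lower bound, note that linear rules with $L\to0$ must have $\bar k'\to0$. Indeed, normalise their coefficients to the unit sphere. Any limit point has zero loss under $H_m$, so it is a positive multiple of $(\theta,\Delta,0)$. The first claim thus applies to nearly optimal cut-offs.

(2) In Problem II the same compactness argument shows that a nearly optimal direction is a positive multiple of $(\Delta,k')$ with $k'\to0$, and part 1 applies.

For a classifier, put $d_i(x)=f_{H_{i,t}}(x,1)-f_{H_{i,t}}(x,0)$. Its average loss is at least

$$\int\min\Big\{\sum_iw_i(d_i)_+,\ \sum_iw_i(d_i)_-\Big\}\,dx .$$

At $x_1=(ts-\theta)/\Delta$ one has $d_i/t\to2\Delta\Gamma\phi_{p-1}(v)(s+U_i)$, with $U_i=\bar k_i^t\bar z$. Splitting at $s=-\sum w_iU_i$ shows that

$$\int\min\Big\{\sum_iw_i(s+U_i)_+,\ \sum_iw_i(s+U_i)_-\Big\}\,ds=\tfrac12\mathrm{Var}_w(U).$$

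The mean of $\mathrm{Var}_w(U)$ over $v\sim\phi_{p-1}$ is $\mathrm{Var}_w(\bar k)$, so Fatou's lemma finishes the proof. $\square$

The next two Lemmas show that the models differ only through $\kappa=\kappa_{\mathcal M}$. Lemma 3 gives test functions that respond to the boundary parameter and to nothing else. Lemma 4 gives matching least favourable paths. For a single linear functional, this is the $L_1$ duality familiar from minimum bias theory (Rieder 1994).

We use the fact that if $|\psi|\le1$ and all sets $\{\psi>s\}$ belong to $\mathcal A$, then

$$|E_P\psi-E_{P'}\psi|\le2D(P,P'). \tag{6}$$

This follows from $\psi=-1+\int_{-1}^1I(\psi>s)\,ds$.

Call $\omega(x,y)\in[-1,1]$ *monotone* if, for each $y$, it is a monotone function of an affine function of $x$. Suppose that $G(x)\in[-1,1]$ depends only on the signs of $j\le p(p+1)/2$ affine functions. Then (6) applies to $\omega G$. Indeed, $2j$ half-spaces describe the at most $3^j$ sign cells, one more half-space is needed in each cell, and $2j+3^j\le5^{p^2}$.

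**Lemma 3** *For each $H^*\in\mathcal M_\delta$ there is a monotone $\omega$ such that*

$$\big|E_H[\omega G]-E_{H^*}[\omega G]-\kappa\,E[G\,\{k(H)-k(H^*)\}^tZ]\big|\le o(1)\,D(H,H^*)$$

*for all $H\in\mathcal M_\delta$ and all $G=G(V)\in[-1,1]$, with $G$ odd in Problem II. The term $o(1)$ tends to zero with $\delta$, uniformly in $H$, $H^*$ and $G$.*

*Proof for $\mathcal L$.* Let $F$ be the logistic distribution function. Let $u,u^*$ be the log odds of $H,H^*$, with coefficients $\gamma,\gamma^*$. Take

$$\omega=\frac{Y-F(u^*)}{F(|u^*|)}=S\min(1,e^{-Su^*}).$$

For any function $G$ of $x$ with $|G|\le1$, one has $E_{H^*}[\omega G]=0$ and

$$E_H[\omega G]=\int G\,f_H(x)\,\frac{F(u)-F(u^*)}{F(|u^*|)}\,dx .$$

The denominator is at least $1/2$, $F''$ is bounded, and $F'(u^*)/F(|u^*|)=F(-|u^*|)$. Also, $f_H(x)F(-|u^*|)$ tends uniformly to $\min_yf_m(x,y)$ and is $O(e^{-|x|})$. Therefore

$$E_H[\omega G]=\int G\,(u-u^*)\min_yf_m(x,y)\,dx+o(|\gamma-\gamma^*|). \tag{7}$$

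The choice $G=\mathrm{sign}(u-u^*)$ and (6) give $|\gamma-\gamma^*|=O(D(H,H^*))$.

The function $\min_yf_m(x,y)$ is $\phi_{p-1}(v)$ times a function of $x_1$ with integral $\mathrm{ER}_{\rm opt}$. Let $G=G(v)$. In Problem I the function of $x_1$ is even, so the term of $u-u^*$ in $x_1$ drops out of (7). In Problem II, both that term and the constant term drop out because $G$ is odd. By (5), what remains is the claim.

*Proof for $\mathcal N$.* Let $\vartheta$ collect the log prior odds, the means and the covariance matrix. On $\mathcal N_\delta$ it converges uniformly as $\delta\to0$, because the moments do. The density is a continuously differentiable function of $\vartheta$ with values in $L_1$. With $\dot\vartheta=\vartheta-\vartheta^*$, we thus have $f_H-f_{H^*}=f_ms+o(|\dot\vartheta|)$ in $L_1$, where

$$s=\dot\theta\,(Y-\pi_1)+\dot\mu_Y^tW+\tfrac12(W^t\dot\Sigma W-\mathrm{tr}\,\dot\Sigma),\qquad W=(T,V). \tag{8}$$

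The map $\dot\vartheta\mapsto s$ is injective, $Es=0$, and $\{s>0\}\in\mathcal A$. Hence

$$D(H,H^*)\ge E s_+-o(|\dot\vartheta|)\ge(c'-o(1))|\dot\vartheta|, \tag{9}$$

with $c'>0$ depending only on $\theta$ and $p$. By (2),

$$\dot\beta=\dot\mu_1-\dot\mu_0-\Delta\dot\Sigma e_1,\qquad \dot\alpha=\dot\theta-\Delta e_1^t(\dot\mu_0+\dot\mu_1)/2. \tag{10}$$

It remains to find $\omega$ with $E[\omega Gs]=\kappa E[G\dot k^tZ]$. Take $c_0,c_1$ at $\kappa=\kappa_{\mathcal N}$, put $\tau=\Delta\kappa/g(\kappa)\in(0,1]$, and let

$$\omega=\tau\,\mathrm{sign}(Sc_Y-T)+(1-\tau)S\kappa/\pi_Y .$$

Then $E[\omega I(Y=1)]=\kappa$, $E[\omega I(Y=0)]=-\kappa$ and $E[\omega T]=-\tau g(\kappa)=-\Delta\kappa$. So for all $n_0,n_1,\sigma$,

$$E[\omega\,(n_Y+\sigma T)]=\kappa\,(n_1-n_0-\Delta\sigma). \tag{11}$$

The part of (8) that is odd in $V$ is $V^t(\dot\mu_{Y}+T\dot\Sigma e_1)_\perp$. By (10) and (11), it contributes $\kappa E[G\dot\beta_\perp^tV]$. In Problem II the even part contributes nothing, since $G$ is odd.

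In Problem I, $\omega$ changes sign under the measure preserving map $(S,T)\mapsto(-S,-T)$. Hence $E\omega=E[\omega ST]=E[\omega T^2]=0$. The only even terms of (8) that contribute are $\dot\theta S/2$ and $Te_1^t(\dot\mu_0+\dot\mu_1)/2$. Together they give $\kappa\dot\alpha\,EG$, as required. $\square$

**Lemma 4** *There is a function $\lambda(X_1,Y)$ with $E|\lambda|=\kappa$, which in Problem I changes sign under $(S,T)\mapsto(-S,-T)$, and which has the following property. For each $k\in\mathbb R^d$ there is a path $H_t\in\mathcal M_{o(1)}$, with parameters differentiable in $t$, such that as $t\to0$*

$$k(H_t)=tk+o(t),\qquad f_{H_t}=f_m\,(1+t\lambda\,k^tZ)+o(t)\ \text{ in }L_1 .$$

*Proof.* For $\mathcal L$, take $\lambda=Y-I(u_m(X)>0)$. Its absolute value is the indicator of a Bayes misclassification. Let $f_{H_t}$ be proportional to $f_m\exp(t\lambda k^tZ)$. Since $\lambda(x,1)-\lambda(x,0)=1$, its log odds are exactly $u_m+tk^tZ$. The normalising constant is $1+o(t)$, because $E\lambda=0$ in Problem I and $EZ=0$ in Problem II.

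For $\mathcal N$, we choose $\lambda=n_Y+\sigma T$ with $n_1-n_0-\Delta\sigma=1$.

* If $\kappa<\min(\pi_0,\pi_1)$, which is always so for $\theta=0$, take $\lambda=(Sc_Y-T)/(c_0+c_1+\Delta)$. Here $\tau=1$ and $\omega\lambda=|\lambda|$, so (11) gives $E|\lambda|=\kappa$.
* Otherwise take $\lambda=S$ on the smaller population and $\lambda=0$ on the other.

Let $k_\perp$ be the part of $k$ that multiplies $V$, and put $h=(0,k_\perp)$. Move the parameters linearly, with $\dot\mu_y=n_yh$ and $\dot\Sigma=\sigma(e_1h^t+he_1^t)$. In Problem I, where $k=(a,k_\perp)$ and $n_0=-n_1$, also add $\sigma ae_1$ to both $\dot\mu_y$ and take $\dot\theta=2n_1a$. By (8) the score is $\lambda k^tZ$, and by (5) and (10), $\dot k=k$.

In both models the Gaussian tails give $\sup e^{|x|}|f_{H_t}-f_m|\to0$. $\square$

**Proof of Theorem 1.** *Upper bound.* Let $H^*$ be the true distribution. The $D$-distance between $H^*$ and the clean empirical distribution has mean $O(n^{-1/2})$, with a constant depending only on $p$. It exceeds its mean by $s$ with probability at most $e^{-2ns^2}$ (Devroye and Lugosi 2001, Chapters 2–4). So outside an event of probability $o(\varepsilon^2)$,

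$$D(H^*,H_n)\le\varepsilon':=\varepsilon+r_n=\varepsilon(1+o(1)).$$

The loss is at most 1, so we may assume that this holds. Then $H^*\in\mathcal K$.

Take at most $d+1$ members $H_i$ of $\mathcal K$, and let $K=\{k(H_i)\}$. Choose weights attaining $\mathrm{dev}(K)$, and drop the indices of weight zero from the sums below. Take $G_i$ from Lemma 1 and $\omega$ from Lemma 3. Since $\sum w_iG_i=0$ at every point, $\sum w_iE_P[\omega G_i]=0$ for every distribution $P$, in particular for $H^*$ and for $H_n$. Lemma 3, the bound $D(H_i,H^*)\le2\varepsilon'$ and (6) give

$$
\begin{aligned}
\kappa\,\mathrm{dev}(K)&=\kappa\sum_iw_iE[G_i\{k(H_i)-k(H^*)\}^tZ]\\
&\le\sum_iw_iE_{H_i}[\omega G_i]+o(1)\varepsilon'\\
&=\sum_iw_i\{E_{H_i}[\omega G_i]-E_{H_n}[\omega G_i]\}+o(1)\varepsilon'\ \le\ (2+o(1))\varepsilon' .
\end{aligned}
\tag{12}
$$

Thus $\mathrm{rad}(K)\le(2+o(1))\rho\varepsilon'/\kappa$. By Helly's theorem, some $k'$ lies within this distance of $k(H)$ for all $H\in\mathcal K$. By Lemma 2(1), the decision $k'$ has loss at most $(4\Gamma\rho^2/\kappa^2+o(1))\varepsilon^2$ throughout $\mathcal K$. The same then holds for the decision chosen by the procedure.

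Now suppose that all of $\mathcal N$ is used in the first step. The parameters of $H^*$ lie in a compact set, and normal distributions that converge on half-spaces to a nondegenerate normal limit have converging parameters. Hence $\mathcal K\subset\mathcal N_{2\delta}$ for small $\varepsilon$, and the argument is unchanged.

*Lower bound.* Fix a small $\eta>0$. By scaling, choose $K$ with $\mathrm{dev}(K)<1$ and $\mathrm{rad}(K)>\rho-\eta$. Take $m$ from Lemma 1(2), and let $H_{i,t}$ be the path of Lemma 4 for $k_i\in K$. Let $Q_t$ have density

$$f_m\,\{1+t\lambda m\,I(|\lambda m|\le1/t)\}.$$

This is a probability density because $\lambda m$ is symmetrically distributed, through $\lambda$ in Problem I and through $m$ in Problem II. Since $\lambda$ is independent of $V$,

$$\mathrm{TV}(H_{i,t},Q_t)=\tfrac t2\,E|\lambda|\ E|k_i^tZ-m|+o(t)\le\tfrac t2\kappa+o(t).$$

For $t=2(1-2\eta)\varepsilon/\kappa$, this is eventually at most $(1-\eta)\varepsilon$.

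Under $H_{i,t}$, the adversary uses a maximal coupling to turn each observation into a draw from $Q_t$, and does nothing if this needs more than $\varepsilon n$ replacements. By Chernoff's bound the latter has probability at most $e^{-\eta^2n\varepsilon/3}=o(\varepsilon^2)$. Up to this error, the observed sample has the same distribution for all $i$.

Choose weights with $\mathrm{Var}_w(k)=\mathrm{rad}(K)^2$. Lemma 2(2) gives

$$R(\mathcal M_\delta)\ge\Gamma t^2(\rho-\eta)^2-o(\varepsilon^2).$$

Let $\eta\to0$.

*Properties of* $\mathrm{Eff}$. Let $\omega$ be the logistic test function at $H^*=H_m$, so that $\omega f_m=S\min_yf_m$. Let $\lambda$ be the function of Lemma 4 for $\mathcal N$, which satisfies $\lambda(x,1)-\lambda(x,0)=1$. Then $\mathrm{ER}_{\rm opt}=E[\omega\lambda]<E|\lambda|=\kappa_{\mathcal N}$, because $|\omega|<1$ on correctly classified observations. Next,

$$\mathrm{ER}_{\rm opt}=\sqrt{\pi_0\pi_1}\,e^{-\Delta^2/8}\int\phi(x)e^{-|\theta+\Delta x|/2}\,dx\le\frac{4\sqrt{\pi_0\pi_1}\,\phi(\Delta/2)}\Delta, \tag{13}$$

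with asymptotic equality as $\Delta\to\infty$. In that limit $\kappa_{\mathcal N}\to0$, so $\Delta\kappa_{\mathcal N}=g(\kappa_{\mathcal N})\to2\phi(0)$. The asymptotic formula follows. $\square$

**Proof of Proposition 1.** By (5) and (10), the derivative of $\bar k$ with respect to $\vartheta$ has norm at most $C\Delta$ for $\Delta\ge1$. Any two members of $\mathcal K$ are at $D$-distance at most $2\varepsilon'$. By (9) and Lemma 2(1), the Bayes rule of any member of $\mathcal K$ shows that $R(\mathcal N_\delta)\le(C'\Gamma\Delta^2+o(1))\varepsilon^2$.

For $\mathcal L$, use the lower bound construction of Problem II together with the statement for classifiers in Lemma 2(2). With (4), this gives $R(\mathcal L_\delta)\ge(2\pi\Gamma/\mathrm{ER}_{\rm opt}^2-o(1))\varepsilon^2$. Now apply (13). $\square$

**Proof of Proposition 2.** In the first step of the procedure, keep those $H$ for which $D((1-\varepsilon)H+\varepsilon P,H_n)\le r_n$ for some $P$. The true distribution is kept with probability $1-o(\varepsilon^2)$. Any two kept distributions are at $D$-distance $O(\varepsilon)$, and (6) gives

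$$(1-\varepsilon)E_{H_i}[\omega G_i]\le E_{H_n}[\omega G_i]+\varepsilon+2r_n .$$

The conclusion of (12) becomes $\kappa\,\mathrm{dev}(K)\le(1+o(1))\varepsilon$, which gives the upper bound.

For the lower bound, take the two paths of Lemma 4 with $k^tZ=\pm V_1$. Their total variation distance is $t\kappa\sqrt{2/\pi}+o(t)$. If it is at most $\varepsilon/(1-\varepsilon)$, the normalised maximum of the two densities is a gross error contamination of both. This allows $t=(1-o(1))\sqrt{\pi/2}\,\varepsilon/\kappa$, and Lemma 2(2) gives the bound $\Gamma t^2(1-o(1))$. $\square$

**Proof of Theorem 2.** (1) The logistic path of Lemma 4 with $k^tZ=V_1$ is at total variation distance $t\,\mathrm{ER}_{\rm opt}/\sqrt{2\pi}+o(t)$ from $H_m$. At $Q=H_t$, Fisher consistency forces the rule $u_m+tV_1>0$. By Lemma 2(1) its loss is $(\Gamma+o(1))t^2$.

For the other parts, let $u$ be any affine function and put

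$$q(x,1)=\max\{f_m(x,1),\,e^{u}f_m(x,0)\},\qquad q(x,0)=e^{-u}q(x,1).$$

Then $q\ge f_m$, and $q$ has total mass $1+M(u)$, where

$$M(u)=E\big(e^{S(u-u_m)}-1\big)_+\le Ee^{-Su}.$$

If $M(u)\le\varepsilon/(1-\varepsilon)$, the distribution $Q$ with density $q/(1+M(u))$ dominates $(1-\varepsilon)H_m$. It is therefore a gross error contamination of $H_m$. It is also logistic with log odds $u$, so Fisher consistency forces the rule $u>0$.

(2) Put $r=\Delta/2$ and $b=\sqrt{r^2-1}$, and take $u=u_m+t(V_1-bX_1)$. The variable $S(V_1-bX_1)$ is $N(-br,r^2)$. Using $\Phi(-b)\ge b\phi(b)/(1+b^2)$,

$$\lim_{t\downarrow0}\frac{M(u)}t=r\{\phi(b)-b\Phi(-b)\}\le\frac{r\phi(b)}{1+b^2}=\frac{\sqrt e\,\phi(r)}r .$$

So $t=(1-o(1))\,\varepsilon r/\{\sqrt e\,\phi(r)\}$ is allowed. By Lemma 2(1) the loss is at least $(\Gamma-o(1))t^2$, which is the stated bound.

(3) Choose a unit vector $a$ with first coordinate $2z/\Delta$, and take $u=z\,a^tx$. Then $Sa^tX\sim N(z,1)$. Hence $M(u)\le e^{-z^2/2}=\varepsilon/(1-\varepsilon)$, and the forced rule has error rate $\Phi(-z)$. $\square$
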